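# Resolving a Latent Quartet from a Nuclear Norm Gap Takes $k^{5/4}/\log k$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishteva, Park and Song proposed to resolve a latent quartet by comparing the nuclear norms of the three unfoldings of its probability tensor. They stated that a gap $\alpha$ between these norms makes $O(1/\alpha^2)$ samples sufficient, whatever the numbers $k$ and $n$ of hidden and observed states. We determine what such a gap can guarantee. For every fixed $\alpha\le 1/4$ and every $n\ge k$, the optimal sample size is $\Theta(k^{5/4}/\log k)$. The lower bound holds for all tests, even those that know $k$. It is attained by a polynomial time test that does not need the true number of hidden states. If the recovery condition of Ishteva et al. is also assumed, the optimal sample size is $\Theta(\sqrt k)$, while their test needs $\Theta(n^2)$ samples already for $k=2$. Finally, the tree version of that condition cannot hold on any tree with seven or more leaves.

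## 1 Introduction

Many algorithms learn a latent tree by deciding, for quadruples of observed variables, which two pairs the tree separates. The statistical cost of such an algorithm is governed by its quartet test. When the variables have many states, we need to know how this cost grows with their number.

One family of tests uses determinants or singular values of pairwise probability tables (Erdős et al., 1999; Anandkumar et al., 2011). The guarantee of Anandkumar et al. requires singular values to be estimated to within $\sigma_k/(8k)$, where $\sigma_k$ is the $k$-th singular value of a pairwise table. Since $\sigma_k\le1/k$, it asks for at least order $k^2$ samples, and for arbitrarily many if the tables are badly conditioned.

A second family uses the ranks of the unfoldings of the joint table (Eriksson, 2005). Ishteva, Park and Song (2012), henceforth IPS, replaced rank by nuclear norm. Their error bound, $8\exp(-m\alpha^2/32)$ for $m$ samples, involves only the gap $\alpha$ between the nuclear norms. It rests on a dimension-free concentration inequality for the empirical nuclear norm. However, the result cited for that inequality (Rosasco et al., 2010) concerns positive operators, whose nuclear norm is the trace. We will see that the error bound is false. Elementary repairs give $O(n^2/\alpha^2)$ samples, or $O(k^2/\alpha^2)$ if each empirical unfolding is first truncated to rank $k^2$.

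Known lower bounds do not say how much better one can do. Those in phylogenetics fix the number of states and vary the branch lengths or the depth (Fischer and Steel, 2009; Mossel et al., 2011). Cohen (2026) finds the optimal rate for a quantum analogue under a gap assumption, again for fixed dimensions. Work on low rank probability matrices (Huang et al., 2018; Jain and Orlitsky, 2020) treats tasks whose cost grows with the observed alphabet.

Our goal is the best guarantee that any test can obtain from a nuclear norm gap. For a fixed gap, we find it up to a constant factor: $k^{5/4}/\log k$ samples, with no dependence on $n$ or on conditioning. The exponent comes from the way two different quartet models overlap.

We borrow several tools. Moment matching and polynomial estimators come from Valiant and Valiant (2011) and Wu and Yang (2019). Hiding collisions behind heavier atoms goes back to Batu et al. (2000). Fooling sets are a standard bound on nonnegative rank (Fiorini et al., 2013). The new ingredients are the construction in §4 and the test in §5.2, which shows that the construction is extremal.

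## 2 Latent Quartets and the Nuclear Norm Gap

**Quartets.** Variables $X_1,\dots,X_4$ with values in $[n]$ have relation $12|34$ if their joint table factors as
$$\mathcal P(x)=\sum_{h,g\in[k]}P(x_1|h)\,P(x_2|h)\,P_{HG}(h,g)\,P(x_3|g)\,P(x_4|g).\tag{1}$$
The relations $13|24$ and $14|23$ are defined likewise. We take $2\le k\le n$ and use two assumptions of IPS: **(A1)** the table on every edge has rank $k$, and **(A2)** every hidden variable of a tree has three neighbors. Marginal tables are written $P_1$, $P_{12}$, and so on.

**Gap.** The unfoldings $A,B,C$ arrange $\mathcal P$ as $n^2\times n^2$ matrices, with rows indexed by $(x_1,x_2)$, $(x_1,x_3)$ and $(x_1,x_4)$ respectively. For relation $12|34$ we call $A$ the *right* unfolding and $B,C$ the *wrong* ones. The right one has rank at most $k$, and the wrong ones can have rank $k^2$. The *gap* is
$$\min\{\|B\|_*,\|C\|_*\}-\|A\|_*,$$
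where $\|\cdot\|_*$ is the sum of the singular values. The *plug-in test* of IPS returns the relation whose empirical unfolding has the smallest nuclear norm.

**Sample complexity.** Let $m^*(k,n,\alpha)$ be the least number of i.i.d. samples from which some test finds the relation with probability at least $2/3$, for every quartet satisfying (A1) with gap at least $\alpha$. Our main result is the following.

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2,k_0>0$ such that for all $n\ge k\ge k_0$ and $k^{-1/100}\le\alpha\le1/4$,*
$$\boxed{\ \kappa_1\,\frac{k^{5/4}}{\alpha\log k}\ \le\ m^*(k,n,\alpha)\ \le\ \kappa_2\,\frac{k^{5/4}}{\alpha^{3}\log k}.\ }$$

The two halves are Theorems 5 and 8 below. Unless stated otherwise, asymptotic notation refers to $k\to\infty$, uniformly over $n$, over $\alpha$ in this range, and over the model. "With high probability" means with probability $1-o(1)$.

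## 3 Limits of the Plug-in Test and Its Recovery Condition

To obtain a gap, IPS require $H$ and $G$ to be nearly independent. Put
$$\Delta=P_{HG}-P_HP_G^\top,\qquad \theta=\|P_{12}\|_*\|P_{34}\|_*-\|P_{12}\|_F\|P_{34}\|_F .$$
Here $\theta\le1$ is the gap of the product law $P_{12}\otimes P_{34}$. Their recovery condition is
$$\|\Delta\|_F\le\theta/(k^2+k).\tag{R}$$
This condition does not rescue their error bound (see appendix §11 for the proofs of this section).

**Proposition 2.** *The plug-in test succeeds with probability $2/3$ from $O(n^2/\alpha^2)$ samples whenever the gap is at least $\alpha$. Conversely, let $m,n\to\infty$ with $m=o(n^2)$. There are quartets with $k=2$, satisfying (A1) and (R), with gap at least $1/200$, on which the plug-in test errs with probability tending to one.*

Nor can any other test achieve that bound.

**Proposition 3.** *Fix $\alpha\in(0,1)$ and let $n\ge k\to\infty$. Over quartets satisfying (A1) and (R) with gap at least $\alpha$, the optimal sample size is $\Theta(\sqrt k)$.*

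The rate $\sqrt k$ is of little use for learning trees. The tree theorems of IPS rely on their assumption (A4), which requires (R) for every quartet with $\theta$ replaced by its minimum $\theta_{\min}$ over quartets.

**Proposition 4.** *No tree with at least seven leaves satisfies (A1), (A2) and (A4). If such a tree satisfies (A2) and each of its quartets satisfies (R), then some quartet has gap at most $4/(k+1)$.*

We therefore keep the gap as the only quantitative assumption. Section 6 shows that it can hold on every tree.

## 4 Hiding a Quartet Relation from Every Test

Take symbols $(u,y)\in[s^2]\times[s]$, put $K=s^4$, and let
$$\Omega=\Big\{\big((u,y_1),(u,y_2),(v,y_3),(v,y_4)\big):\ u,v\in[s^2],\ y_1,\dots,y_4\in[s]\Big\}.$$
This set is a union of $K$ disjoint boxes, one for each $(u,v)$. It has three properties.

1. Every distribution on $\Omega$ has relation $12|34$ with $K$ hidden states. Take $H=(u,y_1,y_2)$ and $G=(v,y_3,y_4)$.
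2. The uniform distribution on $\Omega$ is a mixture of $K$ product distributions, one per box. So it has all three relations, with $H=G$.
3. The set $\Omega$ meets $K^{3/2}$ rows and $K^{3/2}$ columns of $B$, and likewise of $C$.

Start from the uniform distribution, and move mass of order $\alpha$ onto about $K^{3/2}$ random points, which we call *grains*. By property 3 this raises $\|B\|_*$ and $\|C\|_*$ by order $\alpha$, while $\|A\|_*$ stays small.

A sample reveals the grains only through repeated points, and there are about $\alpha^2m^2/K^{3/2}$ of these. A model with another relation can spend $K$ extra hidden states on heavier atoms, which we call *masks*, and produce about $K$ repetitions of its own. The two counts balance at $m\approx K^{5/4}/\alpha$. Matching all higher multiplicities as well costs one logarithm (see appendix §9 for the proof).

**Theorem 5.** *Every test that uses at most $\kappa_1k^{5/4}/(\alpha\log k)$ samples errs with probability at least $1/2-o(1)$ on some quartet satisfying (A1) with gap at least $\alpha$. The quartet can be chosen at $\ell_1$ distance at least $\alpha$ from every $k$-state model with a different relation.*

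## 5 Resolving Quartet Relations at the Optimal Rate

Let $M$ be an unfolding, with row sums $r_i$ and column sums $c_j$. Its *light block* $M_\tau$ keeps the entries with $r_i\le\tau$ and $c_j\le\tau$, and sets the others to zero. The remainder $M-M_\tau$ has rank at most $2/\tau$, so its nuclear norm can be estimated directly when $\tau$ is not too small.

The light block of the right unfolding has negligible nuclear norm. It therefore suffices to discard any unfolding whose light block has a large nuclear norm. We use two tests for this, with parameters
$$\epsilon=1/\lceil5000/\alpha\rceil,\qquad\tau_1=k^{-7/6},\qquad\tau_2=\epsilon^3k^{-5/4},\qquad\tau_3=\epsilon^4k^{-3/2}.$$

### 5.1 Counting Collisions

The first test is a weighted count of repeated samples (see appendix §10.1 for its definition and the proof).

**Lemma 6.** *Let $k^{-4/3}\le\tau\le1/k$. There is a collision test that uses $O(1/(\tau\log k))$ samples from a probability matrix $M$. With high probability it accepts if $\operatorname{rank}M\le k$, and rejects if $\|M_\tau\|_F>15\tau\sqrt k$.*

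### 5.2 Swapping Halves of Samples

A wrong unfolding may spread its nuclear norm over $k^2$ rows, too thinly for the collision test. The second test detects any such spreading beyond the $k^{3/2}$ rows used in §4.

Put $t=k/\epsilon^2$. Draw $t$ pilot samples, and let $S_{ab}$ be the set of values of $(X_a,X_b)$ that they contain. Let $S$ consist of those $x\in[n]^4$ for which some relation $ab|cd$ has $(x_a,x_b)\in S_{ab}$ and $(x_c,x_d)\in S_{cd}$. Thus $|S|\le3t^2$.

Draw $t$ fresh samples and view them as cells $(i_a,j_a)$, $a\in[t]$, of $M$. Call $I\subseteq[t]$ *fooling* if for all $a,b\in I$ we have $(i_a,j_b)\in S$ exactly when $a=b$. Let $\Phi(W)$ be the largest size of a fooling subset of $W$. Solve the linear program
$$\Phi^*=\max\Big\{\sum_{a\in[t]}y_a:\ y\ge0,\ \sum_{a\in W}y_a\le\Phi(W)\text{ whenever }|W|\le\epsilon^{-2}\Big\}.$$
The *swap test* rejects $M$ if $\Phi^*>1000\epsilon t$. It has the following guarantee (see appendix §10.2 for the proof).

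**Lemma 7.** *Consider a quartet with at most $k$ hidden states. The swap test accepts the right unfolding with probability at least $0.99$. It rejects a wrong unfolding with $\|M_{\tau_3}\|_*>1202\epsilon$ with probability at least $0.98$.*

### 5.3 The Quartet Test

**Algorithm 1.** Use independent samples in each step.

1. Discard each unfolding rejected by the collision test at $\tau_1$, the collision test at $\tau_2$, or the swap test.
2. Draw $\lceil k^{6/5}\rceil$ samples. For each remaining unfolding, let $\Pi$ be the map that zeroes the entries whose row and column were both missed by these samples.
3. Form empirical unfoldings $\widehat M$ from $\lceil k^{5/4}/\log k\rceil$ samples. Return the remaining relation with the smallest $\|\Pi\widehat M\|_*$, or any relation if none remains.

**Theorem 8.** *Algorithm 1 uses $O(k^{5/4}/(\alpha^3\log k))$ samples. On every quartet with at most $k$ hidden states and gap at least $\alpha$, it is correct with probability at least $0.95-o(1)$.*

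The proof is in appendix §10.3. For fixed $\alpha$, the running time is polynomial in the size of the sample. The parameter $k$ serves only as an upper bound, so it can be set to the largest value that the sample size allows. Knowing the true number of hidden states thus saves at most a constant factor when $\alpha$ is fixed.

## 6 Building Latent Trees

**Corollary 9.** *Suppose a tree with $d$ leaves satisfies (A2), its hidden variables have at most $k$ states, and all its quartets have gap at least $\alpha$. It can be recovered with probability $1-\delta$ from $O\big(k^{5/4}\log(d/\delta)/(\alpha^3\log k)\big)$ samples.*

To see this, take a majority vote of Algorithm 1 over $O(\log(d/\delta))$ batches. By Hoeffding's inequality and a union bound, all quartets are resolved correctly with probability $1-\delta$. The quartet relations determine the tree (Buneman, 1971).

**The assumption can hold on every tree.** Fix a tree and $\rho\in(0,1)$, and let $n=k$. Make the root uniform. Each edge copies its input with probability $\rho$ and otherwise draws a fresh uniform state. A quartet $12|34$ is then a mixture over the partitions of its leaves into groups joined by copying edges.

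Let $a$ and $b$ be the weights of the partitions $\{1234\}$ and $\{12\}\{34\}$. Every other partition that occurs has a singleton, so its unfoldings have nuclear norm at most $k^{-1/2}$. The two main components together have nuclear norm $a+b$ in $B$ and in $C$, where they are diagonal, and at most $a+b/k$ in $A$. Hence the gap is at least $b-O(k^{-1/2})$, and $b>0$ does not depend on $k$.

## 7 Conclusion

A fixed nuclear norm gap removes all dependence on the observed alphabet and on conditioning, but leaves a cost of order exactly $k^{5/4}/\log k$. We have not determined the optimal power of $1/\alpha$, which lies between $1$ and $3$ in the range of Theorem 1. Our hard instances have full rank but are badly conditioned, so they do not limit tests that also assume good conditioning. Algorithm 1 establishes the rate, and its constants are far from practical.

---

# Appendix

## 8 Properties and Notation

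We write $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_F$ for the Euclidean norm of any array.

**(P1)** We have $\|M\|_F\le\|M\|_*\le\|M\|_1$ and $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. Zeroing rows or columns does not increase $\|M\|_*$. Any sum of entries lying in distinct rows and distinct columns is at most $\|M\|_*$. If $M'$ has rank at most $k$, then $\|M-M'\|_*\ge\sum_{i>k}\sigma_i(M)$.

**(P2)** An empirical table from $m$ samples satisfies $\mathbb E\|\widehat M-M\|_F^2\le1/m$.

**(P3)** For a probability matrix, Cauchy–Schwarz gives $\sum M_{ij}x_iy_j\le(\sum r_ix_i^2)^{1/2}(\sum c_jy_j^2)^{1/2}$. So, omitting zero rows and columns, $(M_{ij}/\sqrt{r_ic_j})$ has operator norm at most $1$, and $M_\tau$ has operator norm at most $\tau$. Hence
$$\sum_{i,j}\frac{M_{ij}^2}{r_ic_j}\le\operatorname{rank}M,\qquad\|M_\tau\|_*\le\tau\operatorname{rank}M.$$

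**(P4)** Every model (1) with at most $k\le n$ hidden states is a limit of models satisfying (A1). Pad it to $k$ states, and move each table along the segment toward a fixed positive table of rank $k$. Some $k\times k$ minor is a nonzero polynomial on that segment, so it vanishes at only finitely many points.

## 9 Lower Bound for All Tests

We prove Theorem 5. Let $s=\lfloor(k/4)^{1/4}\rfloor$ and $K=s^4$, and set
$$N=\frac{K^{3/2}}8,\quad D=\lceil5\log K\rceil,\quad\lambda=\frac{\sqrt{K/N}}{24D},\quad w=\frac{3\alpha}2,\quad T=\frac{N\lambda}{w}.$$
Then $T=\Theta(k^{5/4}/(\alpha\log k))$ and $w\le3/8$. We show that $m\le T/2$ samples do not suffice.

### 9.1 Choosing the Masks

We claim that there are $\lambda_0,\dots,\lambda_D\in[1/(8D),D/8]$ and real numbers $\nu_0,\dots,\nu_D$ with
$$\sum_i|\nu_i|\le K,\qquad\sum_i\nu_i\lambda_i^l=N\lambda^l\quad(2\le l\le D+2).\tag{2}$$

Let $f$ be the Chebyshev polynomial of degree $D$, rescaled to this interval. Let the $\lambda_i$ be the points at which $f$ alternates between $1$ and $-1$, and let $\ell_i$ be their Lagrange basis polynomials. Since $0<\lambda<1/(8D)$, the signs of $\ell_i(\lambda)$ alternate. The endpoints of the interval have ratio $D^2$, so
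$$\sum_i|\ell_i(\lambda)|=|f(\lambda)|\le|f(0)|\le\Big(\frac{D+1}{D-1}\Big)^D\le9 .$$
Put $\nu_i=N\lambda^2\ell_i(\lambda)/\lambda_i^2$. Interpolating $x^{l-2}$ gives the identities in (2), and $\sum_i|\nu_i|\le9\cdot64D^2N\lambda^2=K$.

### 9.2 Two Indistinguishable Random Measures

Let $U$ be the uniform distribution on $\Omega$, and write $\nu_i=\nu_i^+-\nu_i^-$ for the positive and negative parts. Below, all Poisson variables are independent, and all atoms are placed independently according to $U$.

- The *smooth* measure is $(T/2)U$ plus, for each $i$, $\mathrm{Poi}(\nu_i^+)$ masks of weight $\lambda_i$.
- The *rough* measure is $T'U$ plus, for each $i$, $\mathrm{Poi}(\nu_i^-)$ masks of weight $\lambda_i$, plus $\mathrm{Poi}(N)$ grains of weight $\lambda$.

Here
$$T'=T/2-N\lambda e^{-\lambda}+\sum_i\nu_i\lambda_ie^{-\lambda_i}=(1/2-w+o(1))T>0.$$

Draw one of these measures, and then a Poisson process with that intensity. By Poisson thinning, the numbers of atoms that emit exactly $j$ points are independent Poisson variables for $j=1,2,\dots$, and these atoms have independent uniform locations. Count each point from the uniform part as an atom with $j=1$. The law of the observed process is then determined by the means of these Poisson variables.

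For $j=1$, the rough and smooth means agree by the choice of $T'$. For $j\ge2$ they differ by
$$\delta_j=\frac1{j!}\Big(N\lambda^je^{-\lambda}-\sum_i\nu_i\lambda_i^je^{-\lambda_i}\Big)=\sum_{l\ge j}\frac{(-1)^{l-j}}{j!\,(l-j)!}\Big(N\lambda^l-\sum_i\nu_i\lambda_i^l\Big).$$
The total variation distance between $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ is at most $|a-b|$. By (2), the distance between the two processes is therefore at most
$$\sum_{j\ge2}|\delta_j|\le(N+K)\sum_{l>D}\frac{2^l(D/8)^l}{l!}\le(N+K)\sum_{l>D}(e/4)^l=o(1).\tag{3}$$
The last step uses $5\log(4/e)>3/2$.

### 9.3 From Measures to Quartets

Let $\Omega'$ be a copy of $\Omega$ on a disjoint alphabet, with coordinates 2 and 3 exchanged. The two sets use $2s^3\le n$ symbols in total.

Under hypothesis 1, let $\mu$ be a rough measure on $\Omega$ plus an independent smooth measure on $\Omega'$. Under hypothesis 2, let it be smooth on $\Omega$ and rough on $\Omega'$. Put $\mathcal P=\mu/\|\mu\|_1$. We analyze hypothesis 1; by symmetry the same conclusions hold under hypothesis 2 with relation $13|24$. All the statements below hold with high probability.

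**Mass and hidden states.** There are at most $2K$ masks, of total weight $O(KD)=o(T)$, and there are $(1+o(1))N$ grains. Hence $\|\mu\|_1=(1+o(1))T$. The part on $\Omega$ has relation $12|34$ with $K$ states. The part on $\Omega'$ is a mixture of at most $3K$ product measures. So $\mathcal P$ has relation $12|34$ with at most $4K\le k$ states.

**The right unfolding.** Summing the variance and the squared mean of $\mu$ over the $2K^2$ cells gives
$$\mathbb E\|\mu\|_F^2\le N\lambda^2+K(D/8)^2+O(T^2/K^2)=O(KD^2).$$
As $KD/T=O(k^{-1/4}\log^2k)$, Markov's inequality gives
$$\|A\|_*\le\sqrt k\,\|\mathcal P\|_F\le k^{-1/5}=o(\alpha).\tag{4}$$

**The wrong unfoldings.** Call a grain *isolated* if no other grain shares its row or its column in $B$. The row of a grain is uniform over $s^6=8N$ values, and so is its column. The expected number of isolated grains is thus at least $e^{-1/4}N>0.77N$.

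Distinct boxes use disjoint rows and columns. The number of isolated grains is therefore a sum of $K$ independent terms, each bounded by a $\mathrm{Poi}(N/K)$ variable. Its variance is at most $N+N^2/K=o(N^2)$, so at least $3N/4$ grains are isolated. By (P1),
$$\|B\|_*\ge\frac{3N\lambda}{4\|\mu\|_1}=\Big(\frac98-o(1)\Big)\alpha.$$
The same holds for $C$. With (4), the gap exceeds $1.1\alpha$.

**Distance from other relations.** By (4), the largest $k$ singular values of any unfolding sum to $o(\alpha)$. By (P1), $\mathcal P$ is at $\ell_1$ distance more than $1.1\alpha$ from every tensor whose unfolding $B$ or $C$ has rank at most $k$.

**Completing the proof.** Use (P4) to replace $\mathcal P$ by a model satisfying (A1) within $\ell_1$ distance $k^{-3}$. The gap and the distance just computed remain at least $\alpha$. The law of $m\le T/2$ samples changes by $o(1)$ in total variation.

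A Poisson process with intensity $\mu$ has at least $m$ points with high probability. If its points are listed in random order, the first $m$ are i.i.d. from $\mathcal P$. By (3), applied on both $\Omega$ and $\Omega'$, the laws of the $m$ samples under the two hypotheses are at distance $o(1)$. So the two error probabilities of any test sum to at least $1-o(1)$. ∎

## 10 Statistical Guarantee for the Quartet Test

### 10.1 The Collision Test

We prove Lemma 6. Put $L=\lfloor(\log_2k)/20\rfloor$.

**A weight function.** We construct $\phi:\{0,1,\dots\}\to\mathbb R$ with $|\phi|\le4^L$ and $\phi(j)=0$ for $j>2L$, such that $\psi(x)=\mathbb E\,\phi(\mathrm{Poi}(x))$ satisfies
$$0\le\psi(x)\le\frac2{Lx}\quad(x>0),\qquad\psi(x)\ge\frac16\quad(0\le x\le1/L).\tag{5}$$

The Laguerre polynomial $y(x)=\sum_{j=0}^L\binom Lj(-x)^j/j!$ solves $xy''+(1-x)y'+Ly=0$. For $x\ge0$, the function $F=Ly^2+x(y')^2$ therefore satisfies $F'=(2x-1)(y')^2\le2F$, and $F(0)=L$. Hence $x\,y'(x)^2\le Le^{2x}$. Define
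$$p(x)=-\frac{y'(x)}L=\sum_{j\ge0}b_j\frac{(-x)^j}{j!},\qquad b_j=\frac1L\binom L{j+1},\qquad\psi(x)=e^{-x}p(x/2)^2 .$$
The first part of (5) follows.

Since $b_0=1$ and $b_j\le L^j/(j+1)!$, for $x\le1/L$ we have
$$|p(x/2)-1|\le\sum_{j\ge1}\frac{2^{-j}}{j!\,(j+1)!}<0.28.$$
Thus $\psi(x)\ge0.72^2/e>1/6$.

Expanding the square shows that $\psi(x)=\mathbb E\,\phi(\mathrm{Poi}(x))$ for
$$\phi(j)=(-1/2)^j\sum_{i=0}^j\binom jib_ib_{j-i}.$$
This $\phi$ has the stated bounds, because $0\le b_i\le2^L$ and $b_i=0$ for $i\ge L$.

**The statistic.** Put $T=1/(L\tau)$. Draw three independent samples of size $\mathrm{Poi}(T)$. Stop and reject if a size exceeds $2T$, which has probability $o(1)$. Let $R_i$ be the row counts of the first sample, $R'_j$ the column counts of the second, and $Y_{ij}$ the cell counts of the third. These are independent Poisson variables. Set
$$Z=\sum_{i,j}Z_{ij},\qquad Z_{ij}=\phi(R_i)\,\phi(R'_j)\,Y_{ij}(Y_{ij}-1).$$
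The collision test rejects if $Z>5k/L^2$.

**Mean.** We have $\mathbb EZ=T^2\sum M_{ij}^2\psi(Tr_i)\psi(Tc_j)$. If $\operatorname{rank}M\le k$, then (5) and (P3) give $\mathbb EZ\le4k/L^2$. If $\|M_\tau\|_F>15\tau\sqrt k$, then (5) gives $\mathbb EZ\ge T^2\|M_\tau\|_F^2/36>6k/L^2$.

**Variance.** Two terms that share neither a row nor a column are independent, and all terms have nonnegative means. So
$$\operatorname{Var}Z\le\sum_i\mathbb E\Big(\sum_j|Z_{ij}|\Big)^2+\sum_j\mathbb E\Big(\sum_i|Z_{ij}|\Big)^2 .$$
Fix $i$ and put $\rho=Tr_i$. We have
$$\sum_j|Z_{ij}|\le16^L\,\mathbf 1[R_i\le2L]\,\Big(\sum_jY_{ij}\Big)^2.$$
Moreover $\Pr(R_i\le2L)\le4^L\,\mathbb E\,2^{-R_i}=4^Le^{-\rho/2}$, and $\mathbb E(\sum_jY_{ij})^4=\rho+7\rho^2+6\rho^3+\rho^4$. Row $i$ thus contributes $O(2^{10L}Tr_i)$, and the same argument applies to columns. Hence
$$\operatorname{Var}Z=O(2^{10L}T)=O(k^{1/2+4/3})=o(k^2/L^4).$$
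Chebyshev's inequality completes the proof. ∎

### 10.2 The Swap Test

We prove Lemma 7. Suppose the relation is $12|34$.

**The right unfolding.** Condition on the pilot and on the value of $H$ in each fresh sample. The row and the column of each sample in $A$ are then independent. Partition $[t]$ into at most $\epsilon^2t+k=2k$ groups, each of size at most $\epsilon^{-2}$ and with a common value of $H$.

Fix $l$ samples in one group $W$. Permuting their columns preserves their joint law. At most one of the $l!$ permutations makes them fooling, because the matrix $(\mathbf 1[(i_a,j_b)\in S])_{a,b}$ must be the matrix of that permutation. For $l\ge4/\epsilon$ it follows that
$$\Pr(\Phi(W)\ge l)\le\binom{|W|}l\frac1{l!}\le\Big(\frac e{\epsilon l}\Big)^{2l}\le2^{-l}.$$
So $\mathbb E\,\Phi(W)\le5/\epsilon$. Adding the constraints of the groups gives $\mathbb E\,\Phi^*\le10k/\epsilon=10\epsilon t$. By Markov's inequality, the test rejects with probability at most $0.01$.

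**A wrong unfolding.** Let $V$ be the rectangle of cells kept in $M_{\tau_3}$. We first show that $V\cap S$ carries substantial mass.

Let $f_h$ be the law of $(X_1,X_2)$ given $H=h$, and $f'_g$ the law of $(X_3,X_4)$ given $G=g$. The law $f_h\otimes f'_g$ is a product over all four coordinates. Its unfolding, restricted to $V$, has rank at most one, so its nuclear and Frobenius norms agree. Hence
$$\|M_{\tau_3}\|_*\le\sum_{h,g}P_{HG}(h,g)\,\|(f_h\otimes f'_g)\mathbf 1_V\|_F .$$
A cell outside $S$ has $(x_1,x_2)\notin S_{12}$ or $(x_3,x_4)\notin S_{34}$. Bounding the Frobenius norm by the $\ell_1$ norm on $V\cap S$, we obtain
$$\|M_{\tau_3}\|_*\le\mathcal P(V\cap S)+\xi,\qquad\xi=\sum_hP_H(h)\|f_h\mathbf 1_{S_{12}^c}\|_F+\sum_gP_G(g)\|f'_g\mathbf 1_{S_{34}^c}\|_F .$$
Since $P_{12}(z)\ge P_H(h)f_h(z)$ and $x(1-x)^t\le1/t$ on $[0,1]$,
$$\mathbb E\sum_hP_H(h)\|f_h\mathbf 1_{S_{12}^c}\|_F^2=\sum_{h,z}P_H(h)f_h(z)^2(1-P_{12}(z))^t\le\sum_{h,z}\frac{f_h(z)}t\le\epsilon^2 .$$
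The same bound holds for $G$, so $\mathbb E\,\xi\le2\epsilon$ by Cauchy–Schwarz. With probability at least $0.99$ we have $\xi\le200\epsilon$, and then $\mathcal P(V\cap S)>1002\epsilon$.

Fix such a pilot. By Chebyshev's inequality, more than $1001\epsilon t$ fresh samples lie in $V\cap S$, except with probability at most $1/(4\epsilon^2t)=1/(4k)$.

For $a\ne b$, the row $i_a$ and the column $j_b$ are independent. So $(i_a,j_b)\in V\cap S$ with probability at most $|S|\tau_3^2$. The expected number of such ordered pairs is at most $3t^4\tau_3^2=3\epsilon^2t$. Except with probability $3\epsilon$, there are at most $\epsilon t$ of them.

Take the samples in $V\cap S$ and delete one member of each such pair. Since $V$ is a rectangle, what remains is a fooling set, and its size exceeds $1000\epsilon t$. Subsets of fooling sets are fooling, so its indicator is feasible for the linear program, and the test rejects. The total failure probability is at most $0.01+1/(4k)+3\epsilon\le0.02$. ∎

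### 10.3 Combining the Tests

We prove Theorem 8. The sample size is dominated by the collision test at $\tau_2$, which uses $O(k^{5/4}/(\epsilon^3\log k))$ samples.

By Lemmas 6 and 7, with probability at least $0.95-o(1)$ the right unfolding survives step 1, and every surviving wrong unfolding satisfies
$$\|M_{\tau_1}\|_F\le15\tau_1\sqrt k,\qquad\|M_{\tau_2}\|_F\le15\tau_2\sqrt k,\qquad\|M_{\tau_3}\|_*\le1202\epsilon .$$
For $\tau'<\tau$, the nonzero entries of $M_\tau-M_{\tau'}$ are covered by at most $1/\tau'$ rows and $1/\tau'$ columns. This difference thus has rank at most $2/\tau'$, and (P1) gives
$$\|M_{\tau_2}-M_{\tau_3}\|_*\le15\tau_2\sqrt{2k/\tau_3}\le22\epsilon,$$
$$\|M_{\tau_1}-M_{\tau_2}\|_*\le15\tau_1\sqrt{2k/\tau_2}\le22\epsilon^{-3/2}k^{-1/24}=o(\epsilon).$$
Therefore $\|M_{\tau_1}\|_*\le1225\epsilon\le\alpha/4$. For the right unfolding, (P3) gives $\|M_{\tau_1}\|_*\le k^{-1/6}\le\alpha/4$ directly.

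In each unfolding, step 2 sees every row and column of mass above $\tau_1$, except with probability at most $2k^{7/6}\exp(-k^{1/30})=o(1)$. On that event $M-\Pi M$ is a submatrix of $M_{\tau_1}$, so $\|M-\Pi M\|_*\le\alpha/4$.

Finally, $\Pi(\widehat M-M)$ has rank at most $2\lceil k^{6/5}\rceil$. By (P1) and (P2), its expected nuclear norm is $O(k^{-1/40}\sqrt{\log k})=o(\alpha)$. With high probability, every surviving score $\|\Pi\widehat M\|_*$ is thus within $\alpha/3$ of $\|M\|_*$. Since the gap is at least $\alpha$, the right unfolding has the smallest score. ∎

## 11 The Plug-in Test and the Recovery Condition

We use two inequalities. Stochastic maps contract the $\ell_1$ norm, so
$$\|\mathcal P-P_{12}\otimes P_{34}\|_1\le\|\Delta\|_1\le k\|\Delta\|_F,\qquad|\text{gap}-\theta|\le2k\|\Delta\|_F.\tag{6}$$
Next, (P1) gives $\|P_{12}\|_*-\|P_{12}\|_F\le\sum_{i\ge2}\sigma_i(P_{12})\le\|P_{12}-P_1P_2^\top\|_*$. The four norms that define $\theta$ are at most $1$, so
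$$\theta\le\|P_{12}-P_1P_2^\top\|_*+\|P_{34}-P_3P_4^\top\|_*.\tag{7}$$

### 11.1 Proof of Proposition 2

By (P1) and (P2), $\mathbb E\|\widehat M-M\|_*\le n/\sqrt m$ for each unfolding. Markov's inequality gives the first claim.

For the second, choose an integer $n'\to\infty$ with $n'=o(\sqrt m)$ and $m=o(nn')$. One choice is $n'=\lceil\sqrt m\max\{(m/n^2)^{1/4},m^{-1/4}\}\rceil$.

Let $H,G$ be independent fair bits. The alphabet consists of the two bit values and $n-2$ noise symbols. Each leaf independently copies its parent with probability $1/3$, and otherwise emits a uniform noise symbol. The leaves $X_1,X_3$ use all the noise symbols, while $X_2,X_4$ use only $n'$ of them.

The noise distributions have Euclidean norm $o(1)$. So $P_{12}$ and $P_{34}$ are within $o(1)$ in nuclear norm of $I_2/18$, padded with zeros. Hence $\|A\|_*\to1/162$ and $\|B\|_*=\|C\|_*\to1/81$, and the gap tends to $1/162$.

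The matrix $B$ has at most $(n'+2)^2=o(m)$ nonzero columns. By (P1) and (P2), $\|\widehat B\|_*\to1/81$ in probability.

On the other hand, a fraction $16/81+o(1)$ of the samples consists entirely of noise. In $A$, the rows and columns of these samples are uniform over $n'(n-2)$ values each, and $m=o(nn')$. All but $o(m)$ of them therefore lie in distinct rows and distinct columns. By (P1), $\|\widehat A\|_*\ge16/81-o(1)$ with probability tending to one, and the test errs.

Finally, add $m^{-2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ to $P_{HG}$. Then (A1) and (R) hold, and the gap and the law of the sample change by $o(1)$. ∎

### 11.2 Proof of Proposition 3

**Lower bound.** Let $H,G$ be independent and uniform on $[k]$. Observe $(H,\pi(H),G,\pi'(G))$, where $\pi,\pi'$ are uniformly random permutations fixed before sampling. The gap and $\theta$ both equal $1-1/k$.

Except with probability $m^2/k$, no value of $H$ or of $G$ repeats. The sample is then uniform over all lists in which no coordinate repeats a value. Exchanging $X_2$ and $X_3$ does not change this law. For $m\le\sqrt k/2$, every test thus has error at least $3/8$ on one of these models. An arbitrarily small perturbation of $P_{HG}$ gives (A1) and preserves (R).

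**Upper bound.** By (R) and (6), $\mathcal P$ is within $1/k$ of $P_{12}\otimes P_{34}$ in $\ell_1$. With $m=O(\sqrt k)$ we may therefore assume that the samples come from this product, at a cost of $o(1)$ in error probability.

The four pairs that cross the relation are now independent. By (6) and (7), one of the other two pairs has a table $M$ with $\|E\|_*\ge\alpha/3$, where $E=M-rc^\top$ has rank at most $k+1$. It suffices to distinguish this case from $E=0$ with error $0.01$, and to run that test on all six pairs.

We use the statistic of Chan et al. (2014), with sample-based weights in the spirit of Diakonikolas and Kane (2016). Draw independent counts
$$R_i\sim\mathrm{Poi}(mr_i),\quad R'_j\sim\mathrm{Poi}(mc_j),\quad Y_{ij}\sim\mathrm{Poi}(a_{ij}),\quad Y'_{ij}\sim\mathrm{Poi}(b_{ij}),$$
where $a_{ij}=mM_{ij}$ and $b_{ij}=mr_ic_j$. A sample from $rc^\top$ is made from two samples from $M$, so $O(m)$ samples suffice with high probability. Put
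$$w_{ij}=\big((1+R_i)(1+R'_j)\big)^{-1/2},\qquad Z=\sum w_{ij}\big((Y_{ij}-Y'_{ij})^2-Y_{ij}-Y'_{ij}\big).$$

Given the weights, $Z$ has mean $\zeta=\sum w_{ij}(a_{ij}-b_{ij})^2$. With $Q=\sum w_{ij}^2(a_{ij}+b_{ij})^2$, its variance is
$$2Q+4\sum w_{ij}^2(a_{ij}+b_{ij})(a_{ij}-b_{ij})^2\le2Q+4\zeta\sqrt Q .$$
We have $Q\le2\zeta+8\sum w_{ij}^2b_{ij}^2$. The last sum has expectation at most $1$, because $\mathbb E(1+\mathrm{Poi}(x))^{-1}\le1/x$. So with probability $0.999$ over the weights, the variance is $O(1+\zeta^{3/2})$.

To bound $\zeta$ below, write $E=\Lambda\widetilde E\Lambda'$ with $\Lambda=\operatorname{diag}((1+R_i)^{1/4})$ and $\Lambda'=\operatorname{diag}((1+R'_j)^{1/4})$. Then $\|\widetilde E\|_F=\sqrt\zeta/m$. Take a singular value decomposition $\widetilde E=\sum_l\sigma_lu_lv_l^\top$, with at most $k+1$ terms. With high probability,
$$\sum_l\|\Lambda u_l\|_F^4\le\sum_lu_l^\top\Lambda^4u_l\le k+1+\sum_iR_i\le2k,$$
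and likewise for the $v_l$. Hölder's inequality gives
$$\|E\|_*\le\sum_l\sigma_l\|\Lambda u_l\|_F\|\Lambda'v_l\|_F\le\sqrt{2k\zeta}/m.$$

Thus $\zeta\ge\alpha^2m^2/(18k)$ in the dependent case, while $\zeta=0$ in the independent case. By Chebyshev's inequality, comparing $Z$ with a large constant separates the two cases once $m$ is a sufficiently large multiple of $\sqrt k/\alpha$. ∎

### 11.3 Proof of Proposition 4

Let $\delta$ be the largest value of $\|\Delta\|_F$ over edges between hidden variables. Each such edge is the middle edge of some quartet.

With $d\ge7$ leaves, the hidden variables form a tree on $d-2\ge5$ nodes of degree at most three. This tree is not a star, so it contains a path $H'-H-G-G'$. Choose a leaf $X_1$ beyond $H'$ and a leaf $X_2$ in the third branch at $H$. Choose $X_3$ beyond $G'$ and $X_4$ in the third branch at $G$.

Since $X_1-H'-H-X_2$ is a Markov chain, $\|P_{12}-P_1P_2^\top\|_1\le k\delta$. The same bound holds for $P_{34}$. By (7), this quartet has $\theta\le2k\delta$.

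Assumption (A4) would now give
$$\delta\le\frac{\theta_{\min}}{k^2+k}\le\frac{2\delta}{k+1}.$$
As $k\ge2$, this forces $\delta=0$. The tables between hidden variables then have rank one, contradicting (A1).

If instead every quartet satisfies (R), then $\delta\le1/(k^2+k)$. By (6), the chosen quartet has gap at most $4k\delta\le4/(k+1)$. ∎
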